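# A Short Proof That Multiple-Instance Concepts Are Learnable from Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doran and Ray (2016) model each bag in multiple-instance (MI) learning as a distribution over instances. Their main theorem states that an instance concept class of VC dimension $d$ is learnable from $O\big(\frac{1}{\epsilon\gamma}(d\log\frac{1}{\epsilon\gamma}+\log\frac1\delta)\big)$ bag-labeled instances, provided that each negative instance carries a negative label with probability at least $\gamma$. They obtain it by appeal to a theorem of Simon on one-sided label noise. We give a direct proof, with explicit constants, whose only imported result is Sauer's lemma. The learner makes any prescribed $k$ training mistakes with probability at most $(1-\gamma/2)^k$, and one exchange of training and test points turns this fact into the theorem. The same exchange recovers their results on bags and on ranking, and it lowers the fourth powers in their ranking bounds.

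**Keywords:** multiple-instance learning, learning theory, one-sided noise, ranking

## 1. Introduction

A label often describes a group of objects when our interest lies in a single member. An assay reports that a molecule is active without saying which of its shapes binds, and a caption names an object without locating it in the image. In the multiple-instance (MI) setting (Dietterich et al., 1997), the groups are called bags and their members are called instances. The learner sees only bag labels, and may be asked to label either bags or instances.

Doran and Ray (2016) showed that both tasks are feasible when bags are distributions over instances. Their central result is their Theorem 1, on instance concepts. Its proof observes that bag labels are instance labels corrupted by one-sided noise, and leaves the statistical work to Simon (2012). In this paper we carry out that work from first principles. Our contributions are as follows:

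1. We prove the instance theorem at full strength, for the same learner, with the explicit sample size $\frac{6}{\epsilon\gamma}\big(d\ln\frac{12}{\epsilon\gamma}+\ln\frac1\delta\big)$. The complete proof is Section 3.1. It uses no $\epsilon$-net theorem, uniform convergence theorem, or Chernoff bound.
2. We deduce the two theorems on accurate bag concepts.
3. We reuse the main lemma to obtain the three theorems on ranking, with smaller sample sizes.

Only the first item is needed for the main theorem.

## 2. Bags as Distributions

In this section, we recall the model of Doran and Ray (2016) and the one combinatorial fact that we use.

### 2.1 The Generative Model

A bag $B$ is a probability distribution on an instance space $\mathcal X$. Bags are labeled by a function $F$ and instances by a function $f$, both with values in $\{0,1\}$. A *bag-labeled instance* $(x,y)$ is produced by drawing $B$ from a fixed distribution over bags, drawing $x\sim B$, and setting $y=F(B)$. We write $D_{\mathcal X}$ for the marginal distribution of $x$, and $c(x)=\mathrm P[y=1\mid x]$.

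**Definition 1 (MI-GEN)** *For $\gamma\in(0,1]$ and $\pi\in[0,1]$, the process belongs to* MI-GEN$(\gamma,\pi)$ *if:*

1. *$c(x)=1$ whenever $f(x)=1$;*
2. *$c(x)\le 1-\gamma$ whenever $f(x)=0$;*
3. *$\mathrm P_{x\sim B}[f(x)=1]\ge\pi$ whenever $F(B)=1$.*

We write MI-GEN$(\gamma)$ when $\pi=0$, in which case Condition 3 is empty. The noise rate $c(x)$ may vary arbitrarily among negative instances.

The training set consists of $n$ independent bag-labeled instances $(x_i,y_i)$. The risk of a classifier $g$ is $R_f(g)=\mathrm P_{x\sim D_{\mathcal X}}[g(x)\ne f(x)]$. Throughout, $\epsilon,\delta\in(0,1)$, and we make the customary assumption that the random quantities considered are measurable.

### 2.2 Counting Labelings

Sauer's lemma (Sauer, 1972; Shelah, 1972) states that a class of VC dimension at most $d$ labels any $m$ points in at most $\sum_{j\le d}\binom mj$ ways. For every $\lambda\in(0,1]$, this number satisfies

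$$\sum_{j\le d}\binom mj\;\le\;\lambda^{-d}\sum_{j\le d}\binom mj\lambda^j\;\le\;\lambda^{-d}(1+\lambda)^m\;\le\;\lambda^{-d}e^{\lambda m}.\tag{1}$$

## 3. Learning Accurate Concepts from MI Data

We begin with instance concepts and then pass to bags. Table 1 matches our results with those of Doran and Ray (2016).

Table 1: Results of this paper, with the corresponding theorem of Doran and Ray (DR).

| Target | Accuracy | Ranking |
|---|---|---|
| Instance label $f$ | Theorem 1 (DR 1) | Theorem 4(a) (DR 4) |
| Empirical bag label $\widehat F$ | Theorem 2 (DR 2) | Theorem 4(b) (DR 5) |
| Bag label $F$ | Theorem 3 (DR 3) | Theorem 4(c) (DR 6) |

### 3.1 Learning Accurate Instance Concepts

Let $f$ belong to a class $\mathcal F$. The learner is *minimum one-sided disagreement* (Simon, 2012):

> Among the $g\in\mathcal F$ with $g(x_i)\le y_i$ for all $i$, return one that maximizes $\sum_i g(x_i)$.

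Ties are broken arbitrarily, and the learner does not need to know $\gamma$. By Condition 1, $f$ itself is almost surely a candidate.

The *mistake vector* of $g$ on $\mathbf x=(x_1,\dots,x_n)$ is the vector in $\{0,1\}^n$ with a one wherever $g(x_i)\neq f(x_i)$. We write $|u|$ for the number of ones in $u$. Our first lemma shows that the learner is unlikely to make any prescribed large set of mistakes.

**Lemma 1** *Under* MI-GEN$(\gamma)$*, the learner's output $g$ satisfies, for every $u\in\{0,1\}^n$,*

$$\mathrm P[\,g\text{ has mistake vector }u\text{ on }\mathbf x\mid\mathbf x\,]\le(1-\gamma/2)^{|u|}.$$

**Proof** Fix $\mathbf x$ and $u$. These determine the set $I=\{i:u_i=1,\ f(x_i)=0\}$ of false positives. Since $f$ is a candidate, $\sum_ig(x_i)\ge\sum_if(x_i)$, so $g$ has at least as many false positives as false negatives. The event is therefore impossible unless $|I|\ge|u|/2$. It also requires $y_i=1$ for all $i\in I$, because $g(x_i)\le y_i$. The labels are independent given $\mathbf x$, so by Condition 2 the probability is at most $(1-\gamma)^{|u|/2}\le(1-\gamma/2)^{|u|}$. ■

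The second lemma shows that any learner with this property has small risk. The constant $M$ equals $1$ everywhere except in the application to ranking.

**Lemma 2** *Let $0<a\le\frac12$ and $M\ge1$. Suppose that a learner outputs $g$ from a class $\mathcal G$ of VC dimension at most $d$, and that for every $u\in\{0,1\}^n$,*

$$\mathrm P[\,g\text{ has mistake vector }u\text{ on }\mathbf x\mid\mathbf x\,]\le M(1-a)^{|u|}.\tag{2}$$

*Then $\mathrm P[R_f(g)\ge\epsilon]\le M\big(\frac{6}{a\epsilon}\big)^de^{-na\epsilon/3}$.*

**Proof** Draw $n$ fresh instances $\mathbf x'$ from $D_{\mathcal X}$. Given $g$, each of them is misclassified independently with probability $R_f(g)$. Hence, if $V$ is the mistake vector of $g$ on $\mathbf x'$,

$$\mathrm E\,(1+aR_f(g))^n=\mathrm E\,(1+a)^{|V|}.$$

Let $T$ be the set of pairs $(u,v)$ of mistake vectors that members of $\mathcal G$ have on $(\mathbf x,\mathbf x')$. The learner does not see $\mathbf x'$. So given $(\mathbf x,\mathbf x')$, Equation 2 shows that $g$ realizes the pair $(u,v)$ with probability at most $M(1-a)^{|u|}$. Therefore

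$$\mathrm E\,(1+aR_f(g))^n\le M\;\mathrm E\sum_{(u,v)\in T}\ \prod_{i=1}^n(1-au_i)(1+av_i).\tag{3}$$

Exchanging $x_i$ with $x_i'$ preserves the distribution of the instances, and it exchanges $u_i$ with $v_i$ in every term of the sum. We may thus average the sum over all $2^n$ sets of exchanges without changing its expectation. The averaging replaces the $i$th factor of each term by

$$\tfrac12\big[(1-au_i)(1+av_i)+(1-av_i)(1+au_i)\big]=1-a^2u_iv_i\in[0,1].$$

Every term is now at most one, so the right side of Equation 3 is at most $M\max|T|$.

Finally, put $s=a\epsilon\le\frac12$. Equation 1 with $m=2n$ and $\lambda=s/6$ gives $|T|\le(6/s)^de^{ns/3}$. Also, $\ln(1+s)\ge\frac{s}{1+s}\ge\frac{2s}3$. By Markov's inequality,

$$\mathrm P[R_f(g)\ge\epsilon]\le\frac{M(6/s)^de^{ns/3}}{(1+s)^n}\le M(6/s)^de^{-ns/3}.\qquad■$$

The main theorem follows at once.

**Theorem 1** *Let $\mathcal F$ have VC dimension $d$. For every process in* MI-GEN$(\gamma)$ *with $f\in\mathcal F$, minimum one-sided disagreement returns $g\in\mathcal F$ with $R_f(g)<\epsilon$, with probability at least $1-\delta$, whenever*

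$$n\ge N(\epsilon)\triangleq\frac{6}{\epsilon\gamma}\left(d\ln\frac{12}{\epsilon\gamma}+\ln\frac1\delta\right).$$

**Proof** By Lemma 1, Lemma 2 applies with $a=\gamma/2$ and $M=1$. The failure probability is at most $\big(\frac{12}{\epsilon\gamma}\big)^de^{-n\epsilon\gamma/6}\le\delta$. ■

### 3.2 Learning Accurate Bag Concepts

At test time, a new bag $B$ is observed through a sample $X$ of between $m_l$ and $m_u$ independent draws from $B$. Its empirical label is $\widehat F(X)=\max_{x\in X}f(x)$, and we predict $\widehat G(X)=\max_{x\in X}g(x)$. The two reductions below are those of Doran and Ray (2016), included for completeness. The class $\mathcal F$ and the learner are as in Theorem 1.

**Theorem 2** *If $n\ge N(\epsilon/m_u)$, then with probability at least $1-\delta$, $\mathrm P[\widehat G(X)\ne\widehat F(X)]<\epsilon$.*

**Proof** Regard $X$ as an initial segment of $m_u$ draws from $B$. Each draw has marginal distribution $D_{\mathcal X}$, so

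$$\mathrm P[\,g\text{ errs somewhere on }X\,]\le m_uR_f(g).\tag{4}$$

Outside this event, $\widehat G(X)=\widehat F(X)$. Now apply Theorem 1. ■

To predict $F$, suppose that $\pi>0$ and $m_l\ge\frac1\pi\ln\frac2\epsilon$. As in the original theorem, we subsample large test bags. We keep the first $m_0=\lceil\frac1\pi\ln\frac2\epsilon\rceil$ instances of each, and note that $m_0\le\frac{2}{\epsilon\pi}$.

**Theorem 3** *Under* MI-GEN$(\gamma,\pi)$ *and these conditions, if $n\ge N\big(\frac{\epsilon}{2m_0}\big)$, then with probability at least $1-\delta$, $\mathrm P[\widehat G(X)\ne F(B)]<\epsilon$. In particular, $n\ge N(\epsilon^2\pi/4)$ suffices.*

**Proof** By Condition 1, a negative bag almost surely yields no positive instance. By Condition 3, a positive bag yields none with probability at most $(1-\pi)^{m_0}\le\epsilon/2$. Together with Equation 4, this bounds the risk by $m_0R_f(g)+\epsilon/2$. Now apply Theorem 1. ■

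### 3.3 Discussion

The learner can err in two ways. A false positive can be exposed by a negative label, but a false negative never contradicts the constraint $g(x_i)\le y_i$. It is therefore natural to bound the false positive rate first, and then transfer the bound to false negatives by comparing empirical and true frequencies uniformly over the class. Each stage of that plan needs a generalization theorem of its own.

Lemma 1 compares the two kinds of error while the instances are fixed, where the comparison is only a count. After that, the two kinds never need to be distinguished. Each training mistake costs a factor $1-a$, each test mistake earns a factor $1+a$, and the exchange cancels these factors. The usual preliminary step of symmetrization, which shows that the test error is probably close to the risk, is replaced by the identity that opens the proof of Lemma 2.

### 3.4 Relation to Prior Learnability Results

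Blum and Kalai (1998) reduced MI learning to learning with one-sided noise when all bags share one instance distribution. Doran and Ray (2016) removed that restriction by using the bound of Simon (2012), which allows the noise rate to vary. The learner and the order of the bound in Theorem 1 are due to Simon. Our account of his theorem follows Doran and Ray. We were not able to consult its proof, so our detailed comparison is with more recent work.

With the labels exchanged, the problem is a form of learning from positive and unlabeled examples, for which Liu et al. (2002) introduced the analogous learner. Mansouri and Ben-David (2025, Theorem 8) treat instance-dependent labeling when the labeled and unlabeled samples are independent. Their argument has four components:

- the $\epsilon$-net theorem (Haussler and Welzl, 1987);
- a bound on the VC dimension of the class of symmetric differences;
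- a lemma that transfers nets between distributions;
- a further lemma that uses the unlabeled sample to turn a net into a bound on the total error.

Section 3.1 needs none of these, and it works directly with the single sample that the MI model provides. Coudray et al. (2022) also allow instance-dependent labeling, but their learner weights examples by the labeling probabilities.

The technique of Lemma 2 has clear precedents. Exchanging points with a second sample goes back to Vapnik and Chervonenkis (1971); see also Blumer et al. (1989). Catoni (2004) averages exponential moments over such exchanges, and Zhivotovskiy and Hanneke (2016) use symmetrization with unequal weights to obtain fast rates. The closest argument that we know is the proof of inequality (4) in Portier (2026). It concerns sets that the training sample misses entirely, and its calculation corresponds to the endpoint $a=1$ of the product in Equation 3. What we add is Lemma 1, together with the observation that the factor $(1-a)^{|u|}$ supplied by the label noise is the weight that the exchange requires. This makes the noisy case about as short as the noiseless one.

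## 4. Learning to Rank from MI Data

Doran and Ray (2016) also show that ordinary empirical risk minimization (ERM) ranks instances and bags well. Their proof uses a bound of Kearns and Schapire (1994). We show that Lemma 2 can take its place.

Let $\mathcal C$ be a class of functions $\mathcal X\to[0,1]$ that contains $c$. Let $d$ be its pseudo-dimension, that is, the VC dimension of the functions $(x,t)\mapsto\mathbb 1[h(x)\ge t]$ with $h\in\mathcal C$. Define $L(h)=\sum_i(y_i-h(x_i))^2$. The learner may return any $h\in\mathcal C$ with $L(h)\le L(c)$, and every empirical risk minimizer qualifies.

Following Doran and Ray, we analyze $h$ through the threshold $1-\gamma/2$. We write $g_h=\mathbb 1[h\ge1-\gamma/2]$. The learner itself does not use this threshold.

**Lemma 3** *Under* MI-GEN$(\gamma)$*, $R_f(g_h)<\epsilon$ with probability at least $1-\delta$ whenever*

$$n\ge N'(\epsilon)\triangleq\frac{54}{\epsilon\gamma^2}\left(3d\ln\left\lceil\frac{162}{\epsilon\gamma^2}\right\rceil+\ln\frac1\delta\right).$$

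**Proof** See Appendix A. ■

The *AUC risk* of a score is the probability that a random negative example scores higher than an independent random positive example. Bags are scored by $\widehat H(X)=\max_{x\in X}h(x)$. Let $p$, $\widehat P$ and $P$ be the probabilities of the rarer label under $f$, $\widehat F$ and $F$, respectively. We assume that the relevant one is positive, since otherwise there is nothing to rank.

**Theorem 4** *Under* MI-GEN$(\gamma)$*, with probability at least $1-\delta$, the AUC risk is less than $\epsilon$ in each of the following cases:*

*(a) for $h$ with respect to $f$, if $n\ge N'(\epsilon p)$;*

*(b) for $\widehat H$ with respect to $\widehat F$, if $n\ge N'(\epsilon\widehat P/m_u)$;*

*(c) for $\widehat H$ with respect to $F$, under the conditions and subsampling of Theorem 3, if $n\ge N'\big(\frac{\epsilon P}{2m_0}\big)$.*

**Proof** See Appendix A. ■

In part (a), the leading factor is $(\epsilon\gamma^2p)^{-1}$, where the original bound has $(\epsilon\gamma p)^{-4}$. Part (b) improves in the same way. The original bound for part (c) is stated in terms of $\widehat PP_{\rm neg}$, where $P_{\rm neg}=\mathrm P[F(B)=0]$. Since $1-P_{\rm neg}\ge\mathrm P[\widehat F(X)=1]\ge\widehat P$, we have $P\ge\widehat PP_{\rm neg}$. Hence $N'(\epsilon^2\pi\widehat PP_{\rm neg}/4)$ examples suffice, which is within that bound as well.

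## 5. Conclusion

We have derived the instance learnability theorem of Doran and Ray from a count of training mistakes, one exchange of training and test points, and Sauer's lemma. The proof keeps the original learner, assumptions, and rate, and the other five theorems of that paper follow from the same exchange. Like the original results, ours concern sample size. They say nothing about the time needed to minimize one-sided disagreement.

## Appendix A. Detailed Proofs

**Proof of Lemma 3** The classifiers $g_h$ with $h\in\mathcal C$ form a class of VC dimension at most $d$. We verify Equation 2 for this class by a standard exponential-moment argument for least squares. We use the lemma of Hoeffding (1963): if $y\in[0,1]$ has mean $\mu$, then $\mathrm E\,e^{t(y-\mu)}\le e^{t^2/8}$ for all real $t$.

Fix $\mathbf x$, a vector $u$, and an integer $K\ge1$. Group the members of $\mathcal C$ according to their values of the $nK$ bits $\mathbb 1[h(x_i)\ge j/K]$, for $1\le i\le n$ and $1\le j\le K$. By Equation 1 with $\lambda=K^{-2}$, there are at most $K^{2d}e^{n/K}$ groups. Two members of a group differ by at most $1/K$ at each $x_i$, so their losses differ by at most $2n/K$.

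From each group, choose a representative $r$ such that $g_r$ has mistake vector $u$, if the group contains one. This choice does not depend on the labels. If the learner's $g_h$ has mistake vector $u$, then the representative of the group of $h$ satisfies $L(r)\le L(c)+2n/K$.

Fix a representative $r$ and let $\Delta_i=r(x_i)-c(x_i)$. By Conditions 1 and 2, $|\Delta_i|\ge\gamma/2$ whenever $u_i=1$. Moreover,

$$L(c)-L(r)=\sum_i\big[2\Delta_i(y_i-c(x_i))-\Delta_i^2\big].$$

The labels are independent given $\mathbf x$, so Hoeffding's lemma gives

$$\mathrm E\big[e^{L(c)-L(r)}\mid\mathbf x\big]\le e^{-\sum_i\Delta_i^2/2}\le e^{-\gamma^2|u|/8}\le(1-\gamma^2/9)^{|u|}.$$

The last step uses $e^{-\gamma^2/8}\le\frac{8}{8+\gamma^2}\le1-\frac{\gamma^2}{9}$. By Markov's inequality, the event $L(r)\le L(c)+2n/K$ has conditional probability at most $e^{2n/K}(1-\gamma^2/9)^{|u|}$. Summing over the representatives proves Equation 2 with $a=\gamma^2/9$ and $M=K^{2d}e^{3n/K}$.

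Now put $s=\epsilon\gamma^2/9$ and $K=\lceil18/s\rceil$. By Lemma 2,

$$\mathrm P[R_f(g_h)\ge\epsilon]\le K^{2d}e^{3n/K}(6/s)^de^{-ns/3}\le K^{3d}e^{-ns/6},$$

which is at most $\delta$ when $n\ge N'(\epsilon)$. ■

**Proof of Theorem 4** If a negative example scores higher than a positive one, then any threshold misclassifies at least one of the two. The AUC risk is therefore at most the sum of the two class-conditional error rates of the thresholded score. Thresholding $h$ at $1-\gamma/2$ gives $g_h$, and thresholding $\widehat H$ gives $\max_{x\in X}g_h(x)$.

In case (a), the sum is at most $R_f(g_h)/p$.

In case (b), Equation 4 shows that it is at most $m_uR_f(g_h)/\widehat P$.

In case (c), a bag is almost surely classified correctly unless $g_h$ errs on one of its $m_0$ instances, or the bag is positive and yields no positive instance. By Equation 4, the first event contributes at most $m_0R_f(g_h)/P$ to the sum. The second contributes at most $(1-\pi)^{m_0}\le\epsilon/2$.

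In each case, Lemma 3 at the stated accuracy makes the total less than $\epsilon$. ■
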